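# Near-Optimal Recovery Guarantees of Unsupervised Convolutional Networks for Underdetermined Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrained convolutional networks can reconstruct a signal from far fewer measurements than pixels, although they can fit any signal. Existing guarantees for overparametrized generators compare them with their linearization, and so cannot go beyond linear reconstruction. We prove that unregularized gradient flow on a wide, randomly initialized leaky ReLU network of any depth, with full-size convolutional filters, performs compressed sensing. It attains the minimax rate, up to logarithmic factors, over signals whose Fourier transform has bounded $\ell^1$ norm. In particular, a signal with $s_0$ unknown frequencies is recovered to any fixed relative accuracy from $s_0\,\mathrm{polylog}(n)$ Gaussian measurements or random pixels. Linearized networks and fully connected networks need order $n$ measurements for the same task. Without noise, the loss converges to zero and no early stopping is needed.

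## 1 Introduction

### 1.1 Problem Statement

We want to estimate a signal $x^\dagger$ with $n$ pixels from $m\ll n$ observations
$$y=Ax^\dagger+\varepsilon, \tag{1}$$
where $A$ is linear and $\varepsilon$ is noise. The Deep Image Prior [4], called Deep Inverse Prior (DIP) in [1], draws a random input $u$ and fits a generator $\mathbf g(u,\theta)$ to $y$. It uses neither training data nor a penalty. With $f(x)=\frac12\|Ax-y\|^2$, we model training by the gradient flow
$$\dot\theta(t)\in-\partial_\theta\big[f(\mathbf g(u,\theta))\big]\big|_{\theta=\theta(t)},\qquad \theta(0)=\theta_0, \tag{2}$$
where $\partial$ is the Clarke subdifferential. An overparametrized generator can produce every signal that fits the data, so recovery has to be a property of the trajectory.

Buskulic, Fadili and Quéau [1] proved convergence of this flow for wide networks. They also bounded the signal error when the operator is injective on the set of signals that the network can reach. For their two-layer network that set is a ball, so the condition requires $m\ge n$, as they note in their experiments. They leave for future work an explicit sample complexity in compressed sensing, bounds for deeper networks, and nonsmooth activations.

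Their analysis keeps the network close to its linearization, in the so-called lazy regime [10]. A linearized network cannot recover every single sinusoid unless $m$ is of order $n$ (Proposition 2). We therefore ask whether (2), run on a nonlinear overparametrized generator, can match the guarantees of nonlinear methods such as $\ell^1$ minimization.

### 1.2 Contributions

We show that it can. Consider a convolutional leaky ReLU generator of any fixed depth, with full-size filters and all layers trained. The hidden filters start Gaussian and the output filters start at zero. The last hidden layer has at least $n\,\mathrm{polylog}(n)$ channels, and its biases are drawn from a law whose tail is not too light, for instance a Student law.

Let $A$ be Gaussian or sample random pixels, and let $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I/m)$. With high probability, for all zero-mean signals with $\|\hat x^\dagger\|_1\le\rho$, the output at an explicit time $T$ satisfies
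$$\|x(T)-x^\dagger\|^2\le \mathrm{polylog}(n)\Big(\frac{\rho^2}{m}+\frac{\rho\,\sigma_\varepsilon}{\sqrt m}\Big).$$
This is the minimax rate up to logarithms, and it does not degrade as that layer widens. When $\varepsilon=0$, the flow converges to a zero-loss solution that obeys the same bound (Corollary 1). We derive these statements from a deterministic theorem (Theorem 1) and an overparametrization bound (Theorem 2).

For two layers and mirror-symmetric signals we also cover the ReLU and every forward operator. In that case the flow minimizes the Fourier $\ell^1$ norm up to a polylogarithmic factor (Theorem 3).

The proof does not follow the nonlinear channels individually. It shows that a few channels with large biases never reach the kink of the activation. We call them *witnesses*. If the residual stayed correlated with the signal for too long, the witnesses would grow exponentially. This bounds the time integral of the error, hence the length of the whole trajectory, and hence the Fourier $\ell^1$ norm of the output.

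### 1.3 Relation to Prior Work

**Deep Inverse Prior.** The guarantees of [1] were extended to gradient descent and to inertial dynamics in [2, 3]. Underparametrized generators are studied in [5, 6], where the small range of the network is the prior, and the algorithm of [6] needs projections onto that range.

The closest result is that of Heckel and Soltanolkotabi [7]. They prove that a wide two-layer ReLU generator with a fixed low-pass filter recovers smooth signals from few Gaussian measurements. Their proof goes through the linearized network, so the signal must lie near a low-dimensional subspace fixed in advance. Here the relevant frequencies are unknown and training finds them. See [8, 9] for surveys.

**Implicit Bias of Linear Networks.** Gunasekar et al. [11] discovered that linear networks with full-size convolutions favor Fourier sparsity; see also [12, 13]. For diagonal linear networks, gradient flow is a mirror flow, and sparse recovery is well understood [14–17]. Those arguments do not apply directly here. The activation couples all frequencies, and even a linear channel has complex Fourier coefficients whose phases rotate during training.

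**Nonlinear Networks Beyond the Lazy Regime.** With the square loss, the implicit bias of ReLU networks has no exact description in general [18]. It is understood for orthogonal data [19, 20], and for activations that act on singular values [21]. The mean-field results [22, 23] give global optimality provided that the flow converges. To our knowledge, no near-optimal compressed sensing guarantee with unknown support was available for gradient flow on an overparametrized convolutional generator of ReLU type.

Letting a few well-placed neurons certify progress is an idea found in [22] and, through a mirror descent inequality, in Chizat [24]. The conservation law in Lemma 2 is the usual balancedness of linear layers [25].

**Paper organization.** Section 2 fixes the notation and the architecture. Section 3 states and proves the deterministic guarantee. Section 4 verifies its assumptions at a random initialization, and Section 5 discusses what remains open. The appendices treat arbitrary operators and prove the lower bounds.

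## 2 Preliminaries

### 2.1 General Notations

Signals are real functions on a periodic grid $\Gamma$ of any dimension, with $n=|\Gamma|\ge7$. We take $n$ odd so that no nonzero frequency is its own opposite, and we set $\Lambda=\log n$.

Let $\mathcal X$ be the space of zero-mean signals and $\Pi$ the orthogonal projection onto it. We assume $x^\dagger\in\mathcal X$ and view $A$ as a map on $\mathcal X$, with smallest nonzero singular value $\sigma_A$. The norm $\|\cdot\|$ is Euclidean, taken over all entries of its argument.

The unitary Fourier transform of $x$ is $\hat x$. Sums and maxima over $\omega$ run over the nonzero frequencies. Conjugate transposition is written $\mathsf H$. Convolution is normalized by $n^{-1/2}$, so that $\widehat{w*x}=\hat w\hat x$. For $d$ channels, we put $w*F=\sum_{c=1}^d w_c*F_c$. A filter bank $W\in\mathcal X^{k\times d}$ acts at frequency $\omega$ by the matrix $\hat W(\omega)$. We write $\|W\|_{\rm op}$ for the largest spectral norm of these matrices, so $\|W\|_{\rm op}\le\|W\|$.

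Along a trajectory of (2), we use
$$x(t)=\mathbf g(u,\theta(t)),\qquad e=x^\dagger-x,\qquad r=-\nabla f(x),\qquad \ell(t)=\int_0^t\|\dot\theta\|.$$

### 2.2 Multilayer Convolutional Networks

**Definition 1.** Let $L\ge2$ and $u\in(\mathbb R^\Gamma)^d$. The generator with activation $\phi$ is defined by
$$h^{(0)}=u,\qquad h^{(l)}=\phi\big(W^{(l)}*h^{(l-1)}+b^{(l)}\big)\quad(1\le l\le L-2),\qquad H=\Pi h^{(L-2)},$$
$$z_j=w_j*H+b_j,\qquad h_j=\phi(z_j),\qquad \mathbf g(u,\theta)=\sum_{j=1}^k v_j*h_j.$$
Here $W^{(l)}\in\mathcal X^{d\times d}$, $W=(w_j)\in\mathcal X^{k\times d}$ and $V=(v_j)\in\mathcal X^k$. Each bias is a constant signal, with the norm of $\mathbb R^\Gamma$. The parameter $\theta$ collects all filters and biases.

Zero-mean filters amount to subtracting the mean of each channel before adding its bias, as normalization layers do.

### 2.3 The Wiener Norm

For $x\in\mathcal X$, let $\|x\|_{\mathcal W}=\sum_\omega|\hat x(\omega)|$. A signal with $s_0$ nonzero Fourier coefficients has $\|x\|_{\mathcal W}\le\sqrt{s_0}\|x\|$.

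This norm is within a factor $\sqrt2$ of the $\ell^1$ norm in the real trigonometric basis, so the classical lower bounds apply to the ball $\|x\|_{\mathcal W}\le\rho$. For $m\le n/2$, every operator and every decoder have a worst-case squared error of order at least $\rho^2/m$, even without noise [28, Chapter 10]. With Gaussian design and noise, the minimax squared error has order $\rho\sigma_\varepsilon\sqrt{\Lambda/m}$ in the high-dimensional regime of [29].

## 3 Recovery Guarantees

### 3.1 Main Assumptions

**Assumption on the activation**

> **A-1.** $\phi$ is continuous, and $C^1$ outside a finite set. It satisfies $a\le\phi'\le1$ for some $a>0$, and $\phi(t)=t$ for $t\ge0$.

**Assumptions on the inverse problem**

> **A-2.** There is $s\in[1,n]$ such that, with $N(\psi)=\|\psi\|+\|\psi\|_{\mathcal W}/\sqrt s$ and $\delta=1/(100\Lambda)$,
> $$|\langle A\psi,A\psi'\rangle-\langle\psi,\psi'\rangle|\le\delta N(\psi)N(\psi')\qquad\text{for all }\psi,\psi'\in\mathcal X.$$
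>
> **A-3.** There are $\rho>0$ and $\lambda,\nu\ge0$ such that $\|x^\dagger\|_{\mathcal W}\le\rho$ and $|\langle\varepsilon,A\psi\rangle|\le\lambda\|\psi\|_{\mathcal W}+\nu\|\psi\|$ for all $\psi\in\mathcal X$.

**Assumptions on the initialization**

> **A-4.** There are $K\ge1$, $R\in(0,1]$ and $Q\ge R$ with the following properties on the closed ball $\mathbb B(\theta_0,R)$. The maps $\theta\mapsto H$ and $\theta\mapsto W*H$ are $K$-Lipschitz, $\|W*H\|\le Q$, and $K^{-1}\le\|\hat H(\omega)\|\le K$ for all $\omega$.
>
> **A-5.** $V(0)=0$. There is a nonempty set $J$ of channels with $b_j(0)>0$ such that, for all $F\in\mathcal X^d$,
> $$\sum_{j\in J'}\|w_j(0)*F\|^2\ge\frac{R^2}{n}\|F\|^2\quad\text{whenever }J'\subset J,\ |J'|\ge|J|/2, \tag{3}$$
> $$\frac1{|J|}\sum_{j\in J}\frac{\|w_j(0)*F\|_\infty}{b_j(0)}\le\frac{\|F\|}{6K\sqrt n}. \tag{4}$$

A-1 covers the leaky ReLU, which is the activation used in [4]. A-2 is a restricted isometry property and does not involve the network. In A-3, $\lambda$ measures random noise and $\nu$ measures arbitrary noise (see Example 1).

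The set $J$ in A-5 holds the candidate witnesses. Inequality (3) says that any half of them see every frequency. Inequality (4) says that their biases dominate their oscillations. Nothing is assumed about the activation patterns of the other channels.

### 3.2 Well-posedness

**Proposition 1.** *Under A-1, with $a=0$ allowed, (2) has a locally absolutely continuous solution on $[0,\infty)$. Every solution satisfies, for almost every $t$,*
$$\frac{d}{dt}f(x(t))=-\|\dot\theta\|^2, \tag{5}$$
$$\dot{\hat v}_j=\hat r\,\overline{\hat h_j},\qquad \dot{\hat w}_j=\widehat{D_jq_j}\;\overline{\hat H},\qquad \dot b_j=(I-\Pi)D_jq_j. \tag{6}$$
*Here $q_j\in\mathcal X$ is given by $\hat q_j=\hat r\,\overline{\hat v_j}$, and $D_j(t)$ multiplies each pixel by a number in $[a,1]$. We have $D_j=I$ when $z_j>0$ at every pixel.*

*Proof.* Every Clarke subgradient is a convex combination of vectors obtained by backpropagation, with an element of $\partial\phi$ in place of each $\phi'$ [26]. Each such vector has the form (6), up to sign, and this form is preserved by convex combinations.

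An absolutely continuous scalar function has zero derivative almost everywhere on each of its level sets. Hence, at almost every time, the chain rule holds for all choices made at the kinks. This gives (5).

Local solutions exist because the right-hand side of (2) is upper semicontinuous with nonempty compact convex values [27]. They are global because (5) gives $\ell(t)^2\le tf(x(0))$. ∎

Our results hold for every solution, so we do not need uniqueness.

### 3.3 Main Results

**Theorem 1.** *Assume A-1 to A-5. There are constants $C_0,C\ge1$, depending only on $a$ and $K$, with the following property. Suppose that*
$$R':=C_0\Lambda^2\sqrt\rho<R, \tag{7}$$
*and set*
$$B=QR',\qquad E^2=\frac{B^2}{s}+\lambda B+\Lambda^2\nu^2,\qquad T=\frac{\Lambda^3\rho}{E^2}.$$
*Then every solution of (2) satisfies:*

*(i) For $0<t\le T$,*
$$\|x(t)-x^\dagger\|^2\le\frac{C\Lambda^3\rho}{t}\qquad\text{and}\qquad\|x(t)\|_{\mathcal W}\le B.$$
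*In particular, $\|x(T)-x^\dagger\|^2\le CE^2$.*

*(ii) Suppose in addition that*
$$R'+\frac{C_0\sqrt n\,(E+\|\varepsilon\|)}{\sigma_AR}<R. \tag{8}$$
*Then $\theta(t)$ converges to a global minimizer of the loss. With $\mu=\sigma_AR/(K\sqrt n)$, we have for all $t\ge T$*
$$f(x(t))-\min f\le C(E+\|\varepsilon\|)^2e^{-2\mu^2(t-T)},\qquad \|x(t)-x^\dagger\|\le C\Big(E+\|\varepsilon\|+\frac{QR}{\sqrt s}\Big).$$

*Proof.* See Section 3.5. ∎

### 3.4 Discussion and Consequences

As in [1], condition (7) compares the length $R'$ of the trajectory with the radius $R$ of a ball on which the network is controlled. The difference is that the Jacobian need not be nearly constant on this ball. The proof allows a Fourier coefficient of a hidden channel to grow by a factor of order $\sqrt n$.

#### 3.4.1 Convergence Rate and Early Stopping

Claim (i) is a rate in the signal space, and it does not involve $\sigma_A$. The bound decreases like $1/t$ until it reaches the level $E^2$ set by the sampling and the noise. Claim (ii) shows that, for small noise, fitting the remaining residual does little harm.

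#### 3.4.2 Signal Recovery Guarantees

**Example 1 (Compressed sensing and inpainting).** Let $s$ be an integer. Suppose that $A$, written in the Fourier basis, has restricted isometry constant at most $\delta$ on $2s$-sparse complex vectors. Split $\hat\psi$ into blocks of $s$ coefficients, in order of decreasing modulus. The Euclidean norms of the blocks sum to at most $N(\psi)$. Doing the same for $\psi'$ and summing over pairs of blocks gives A-2.

Let $C\Lambda^6\le m\le n/2$. By [28, Theorems 9.2 and 12.31], A-2 therefore holds with probability $1-O(1/n)$ in two cases:

- $A$ has iid $\mathcal N(0,1/m)$ entries, and $s\asymp m/\Lambda^3$. Here we apply the real result, in the trigonometric basis, to real and imaginary parts.
- $A$ reads $m$ independent uniform pixels and multiplies them by $\sqrt{n/m}$, and $s\asymp m/\Lambda^6$.

In both cases $\sigma_A^2\ge cn/m$, with the same probability. For Gaussian matrices this is standard [30]. For sampling, let $P$ project onto the observed pixels. Then $A^\top A\succeq(n/m)\Pi P\Pi$, both sides have the same range, and the nonzero eigenvalues of $\Pi P\Pi$ are at least $1-m/n$.

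Under A-2, any noise satisfies A-3 with $\nu=2\|\varepsilon\|$ and $\lambda=2\|\varepsilon\|/\sqrt s$. If $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I/m)$ is independent of $A$, a union bound over frequencies gives A-3 with $\nu=0$ and $\lambda=C\sigma_\varepsilon\sqrt{\Lambda/m}$, with probability at least $1-1/n$.

#### 3.4.3 Lazy and Fully Connected Networks

The next elementary statement shows that such guarantees fail if the network is linearized, or if its output layer is fully connected. Here $A$ is any linear map from $\mathbb R^\Gamma$ to $\mathbb R^m$.

**Proposition 2.**

*(i) Let the generator be $x_0+\mathcal J(\theta-\theta_0)$, with $x_0$ and $\mathcal J$ independent of the signal. There is a sinusoid $x^\dagger$ with $\|x^\dagger\|_{\mathcal W}=\rho$ such that, for all $t$,*
$$\|x(t)-x^\dagger\|^2\ge\frac{\rho^2}{2}\Big(1-\frac{m+1}{n-1}\Big).$$

*(ii) Let the generator be $Vh(\Theta)$, where $V\in\mathbb R^{n\times k}$ and $h$ is any map with locally Lipschitz Jacobian. Let $V(0)$ have iid centered Gaussian entries, independent of $\Theta(0)$. For every $x^\dagger$ and $t$, with probability at least $1/2$,*
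$$\|x(t)-x^\dagger\|\ge\|P_{\ker A}x^\dagger\|.$$

The proof is in Appendix B. For Gaussian $A$, we have $\mathbb E\|P_{\ker A}x^\dagger\|^2=(1-m/n)\|x^\dagger\|^2$.

### 3.5 Proofs

We assume A-1 to A-5 and (7), so $\rho\le1$. Constants $C$ depend only on $a$ and $K$, and never on $C_0$. Statements about derivatives hold almost everywhere.

The first lemma contains all that we use about the nonlinear channels.

**Lemma 1.** *As long as $\ell(t)\le R$,*
$$\|x\|_{\mathcal W}\le Q\|V\|\le Q\ell,\qquad \frac12\frac d{dt}\|V\|^2=\langle x,r\rangle,\qquad \|\dot\theta\|^2\ge\frac{2a}{K}\sum_\omega|\hat x||\hat r|^2.$$

*Proof.* Since $\phi(b_j)$ is constant, $\|\Pi h_j\|\le\|\phi(z_j)-\phi(b_j)\|\le\|w_j*H\|$. Cauchy–Schwarz applied to $\hat x=\sum_j\hat v_j\hat h_j$ gives $\|x\|_{\mathcal W}\le Q\|V\|$. We have $\|V\|\le\ell$ because $V(0)=0$. The second claim follows from (6).

By (6) and A-4,
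$$\|\dot w_j\|^2+\|\dot b_j\|^2\ge K^{-2}\|D_jq_j\|^2\ge a^2K^{-2}\|q_j\|^2.$$
Therefore
$$\|\dot\theta\|^2\ge\sum_\omega|\hat r|^2\sum_j\big(|\hat h_j|^2+a^2K^{-2}|\hat v_j|^2\big)\ge\frac{2a}K\sum_\omega|\hat r|^2|\hat x|.\qquad∎$$

The next lemma describes one frequency of a channel on which $\phi$ acts as the identity. We equip $\mathbb C^d$ with the real inner product $(\eta\,|\,\xi)=\operatorname{Re}\eta^{\mathsf H}\xi$.

**Lemma 2.** *Let $\gamma:[0,\infty)\to\mathbb C^d$ be continuous. Let $P(t)\in\mathbb C^{1\times d}$ and $M(t)\in\mathbb C^{d\times d}$ solve*
$$\dot P=\gamma^{\mathsf H}M,\qquad\dot M=\gamma P,\qquad P(0)=0,\quad M(0)=I,$$
*and set $\alpha=\operatorname{arsinh}\|P\|$. Then all singular values of $M$ are at least $1$. Moreover, there is a $C^1$ curve $\xi$ in $\mathbb C^d$ such that*
$$\|\xi\|=\alpha,\qquad\dot\xi=\mathcal T\gamma,\qquad I\preceq\mathcal T\preceq(1+2\alpha)I,$$
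*where $\mathcal T(t)$ is real-linear and symmetric. If $d=1$ and $\gamma$ is real, then $\dot\xi=\gamma$.*

*Proof.* The derivative of $M^{\mathsf H}M-P^{\mathsf H}P$ vanishes, so $M^{\mathsf H}M=I+P^{\mathsf H}P$. This gives the first claim.

Put $\pi=(PM^{-1})^{\mathsf H}$. Then $\pi\pi^{\mathsf H}=I-(MM^{\mathsf H})^{-1}$. Comparing largest eigenvalues gives $\|\pi\|^2=\|P\|^2/(1+\|P\|^2)$, that is, $\|\pi\|=\tanh\alpha$. Differentiating $PM^{-1}$ gives
$$\dot\pi=\gamma-(\gamma^{\mathsf H}\pi)\pi.$$
Let $\xi=\operatorname{artanh}(\|\pi\|)\,\pi/\|\pi\|$, which extends to a smooth function of $\pi$ on the open unit ball. Where $\pi=0$ we have $\dot\xi=\gamma$.

Elsewhere, split $\mathbb C^d$ orthogonally into $\mathbb R\pi$, $i\mathbb R\pi$ and $(\mathbb C\pi)^\perp$. On these three spaces, the map $\gamma\mapsto\dot\pi$ multiplies by $1-\tanh^2\alpha$, $1+\tanh^2\alpha$ and $1$. The differential of $\pi\mapsto\xi$ multiplies by $(1-\tanh^2\alpha)^{-1}$ on the first space and by $\alpha\coth\alpha$ on the other two. Thus $\mathcal T$ has eigenvalues
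$$1,\qquad2\alpha\coth(2\alpha),\qquad\alpha\coth\alpha.$$
The bounds follow from $1\le t\coth t\le1+t$. In the real scalar case, $\gamma\in\mathbb R\pi$ whenever $\pi\ne0$. ∎

We apply Lemma 2 at each frequency, with
$$\gamma_\omega(t)=\overline{\hat r(\omega,t)}\,\hat H(\omega,t)$$
taken from the actual trajectory. This defines $P_\omega$, $M_\omega$, $\alpha_\omega$, $\xi_\omega$ and $\mathcal T_\omega$.

**Lemma 3 (Witnesses).** *As long as $\ell(t)\le R$,*
$$\max_\omega\alpha_\omega\le\Lambda\qquad\text{and}\qquad\|\dot\theta\|\ge\frac{R}{K\sqrt n}\|r\|.$$

*Proof.* Define $F,\tilde F\in\mathcal X^d$ by the Fourier transforms $M_\omega^{\mathsf H}\hat H(\omega)$ and $P_\omega^{\mathsf H}$, respectively. They are real because $\gamma_{-\omega}=\overline{\gamma_\omega}$.

Suppose that $z_j>0$ at every pixel up to some time. Until then, (6) gives $\dot b_j=0$, and $\zeta=\overline{\hat w_j(\omega)}$ satisfies $\dot{\hat v}_j=\gamma_\omega^{\mathsf H}\zeta$ and $\dot\zeta=\gamma_\omega\hat v_j$. Hence $\hat v_j=P_\omega\zeta(0)$ and $\zeta=M_\omega\zeta(0)$. It follows that
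$$w_j*H=w_j(0)*F,\qquad\|v_j\|=\|w_j(0)*\tilde F\|,\qquad\|\dot v_j\|=\|w_j(0)*(r*F)\|, \tag{9}$$
where $r*F$ is computed channel by channel.

We now show that (9) persists for at least half of $J$. Set
$$Y(t)=\|F(0)\|+\int_0^t\|\dot F\|,\qquad X_j(t)=\|w_j(0)*F(0)\|_\infty+\int_0^t\|w_j(0)*\dot F\|_\infty,$$
and $J_t=\{j\in J:X_j(t)<b_j(0)\}$. If $j\in J_t$, then $z_j>0$ on $[0,t]$. Indeed, at the first time a pixel of $z_j$ vanished, (9) would give $z_j\ge b_j(0)-X_j(t)>0$.

We have $Y(0)=\|H(0)\|\le K\sqrt n$. Suppose that $Y(t)\le3K\sqrt n$. By (4), the average of $X_j(t)/b_j(0)$ over $J$ is at most $1/2$, so $|J_t|\ge|J|/2$. Differentiate the first identity in (9), and apply (3) to $J_t$ and $\dot F$. On $[0,t]$ this gives
$$\frac R{\sqrt n}\|\dot F\|\le\Big\|\frac d{dt}(W*H)\Big\|\le K\|\dot\theta\|.$$
Hence $Y(t)\le K\sqrt n\,(1+\ell(t)/R)\le2K\sqrt n$. By continuity of $Y$, we conclude that $Y(t)\le2K\sqrt n$ and $|J_t|\ge|J|/2$ as long as $\ell(t)\le R$.

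Applying (3) to $J_t$ and $\tilde F$ gives
$$\frac{R^2}n\sum_\omega\|P_\omega\|^2\le\|V\|^2\le R^2,$$
so $\alpha_\omega\le\operatorname{arsinh}\sqrt n\le\Lambda$. Finally, $\|\hat F(\omega)\|\ge\|\hat H(\omega)\|\ge1/K$ by Lemma 2. Applying (3) to $r*F$ gives $\|\dot V\|^2\ge R^2\|r\|^2/(K^2n)$. ∎

If $\mathcal T_\omega$ were the identity and $H$ were constant, Lemma 3 would directly bound $\int\langle x^\dagger,r\rangle$. In general there is an error term. We show that it is controlled by the speed of the flow and by the difference
$$\Delta=r-e=(A^\top A-I)e+A^\top\varepsilon.$$

**Lemma 4 (Lyapunov inequality).** *As long as $\ell(t)\le R$, there is an absolutely continuous function $\Phi$, with $\Phi(0)=0$ and $|\Phi|\le K\Lambda\rho$, such that*
$$\langle x^\dagger,r\rangle\le\dot\Phi+C\Lambda\sqrt\rho\,\|\dot\theta\|+4\Lambda\langle\psi,\Delta\rangle$$
*for some $\psi(t)\in\mathcal X$ with $\|\psi\|\le2\|e\|$ and $\|\psi\|_{\mathcal W}\le\rho$.*

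*Proof.* Let
$$\eta_\omega=\overline{\hat x^\dagger(\omega)}\,\frac{\hat H(\omega)}{\|\hat H(\omega)\|^2},\qquad\Phi=\sum_\omega(\eta_\omega\,|\,\xi_\omega).$$
Lemma 3 gives $|\Phi|\le K\Lambda\rho$. Since $\sum_\omega(\eta_\omega|\gamma_\omega)=\langle x^\dagger,r\rangle$,
$$\dot\Phi=\langle x^\dagger,r\rangle+\sum_\omega\big(\eta_\omega\,|\,(\mathcal T_\omega-I)\gamma_\omega\big)+\sum_\omega(\dot\eta_\omega\,|\,\xi_\omega).$$
The differential of $c\mapsto c/\|c\|^2$ has norm $\|c\|^{-2}$. Thus $\|\dot\eta_\omega\|\le K^3|\hat x^\dagger|\|\dot\theta\|$, and the last sum has modulus at most $K^3\Lambda\rho\|\dot\theta\|$.

For the middle sum, take $\kappa\in\{0,1\}$ and write
$$\gamma_\omega=\kappa\|\hat H\|^2\eta_\omega+\overline{(\hat r-\kappa\hat x^\dagger)}\,\hat H.$$
Since $0\preceq\mathcal T_\omega-I\preceq2\Lambda I$, the first part contributes a nonnegative amount. The second contributes at least $-2\Lambda|\hat x^\dagger||\hat r-\kappa\hat x^\dagger|$. Choosing the better $\kappa$ at each frequency gives
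$$\langle x^\dagger,r\rangle\le\dot\Phi+K^3\Lambda\rho\|\dot\theta\|+2\Lambda S,\qquad S=\sum_\omega|\hat x^\dagger|\min\{|\hat r|,|\hat r-\hat x^\dagger|\}. \tag{10}$$

Let $U=\{\omega:|\hat x|<|\hat x^\dagger|/2\}$ be the set of frequencies that are not yet learned. Outside $U$,
$$|\hat x^\dagger||\hat r|\le\sqrt{2|\hat x^\dagger||\hat x|}\;|\hat r|.$$
On $U$, we use $\hat r-\hat x^\dagger=\hat\Delta-\hat x$ and $|\hat x^\dagger|\le2|\hat e|\le2|\hat r|+2|\hat\Delta|$. These give
$$|\hat x^\dagger||\hat r-\hat x^\dagger|\le2|\hat x|\big(|\hat r|+|\hat\Delta|\big)+|\hat x^\dagger||\hat\Delta|\le\sqrt{2|\hat x^\dagger||\hat x|}\;|\hat r|+2|\hat x^\dagger||\hat\Delta|.$$
Define $\hat\psi=\mathbf 1_U|\hat x^\dagger|\,\hat\Delta/|\hat\Delta|$, with $0/0=0$. Then $\psi\in\mathcal X$ has the stated norms. Cauchy–Schwarz and Lemma 1 give
$$S\le\sqrt{2\rho}\Big(\sum_\omega|\hat x||\hat r|^2\Big)^{1/2}+2\langle\psi,\Delta\rangle\le\sqrt{K\rho/a}\,\|\dot\theta\|+2\langle\psi,\Delta\rangle.$$
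Insert this in (10) and use $\rho\le\sqrt\rho$. ∎

*Proof of Theorem 1.* (i) Fix $t\le T$ such that $\ell(t)\le R'$. On $[0,t]$, Lemma 1 gives $\|x\|_{\mathcal W}\le B$. Since $B\ge R'^2\ge\Lambda^4\rho$, we also have $\|e\|_{\mathcal W}\le2B$ and $\Lambda\lambda\rho\le E^2$.

*Step 1: the integrated error.* Let $\psi$ satisfy $\|\psi\|\le2\|e\|$ and $\|\psi\|_{\mathcal W}\le2B$. By A-2 and A-3,
$$\begin{aligned}|\langle\psi,(A^\top A-I)e\rangle|+|\langle A\psi,\varepsilon\rangle|&\le\delta(2\|e\|+2E)(\|e\|+2E)+2\nu\|e\|+\lambda\|\psi\|_{\mathcal W}\\&\le6\delta\|e\|^2+CE^2/\Lambda+\lambda\|\psi\|_{\mathcal W}.\end{aligned} \tag{11}$$
The second line uses $2\nu\|e\|\le\delta\|e\|^2+\nu^2/\delta$.

Taking $\psi=e$ gives $\langle e,r\rangle\ge0.9\|e\|^2-CE^2$. Taking the $\psi$ of Lemma 4 gives $4\Lambda\langle\psi,\Delta\rangle\le0.24\|e\|^2+CE^2$. By Lemma 1, $\langle e,r\rangle=\langle x^\dagger,r\rangle-\frac12\frac d{dt}\|V\|^2$. Lemma 4 therefore yields
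$$\frac12\|e\|^2+\frac12\frac d{dt}\|V\|^2\le\dot\Phi+C\Lambda\sqrt\rho\,\|\dot\theta\|+CE^2.$$
Integrating, with $V(0)=0$ and $TE^2=\Lambda^3\rho$, we obtain
$$\int_0^t\|e\|^2\le C\big(\Lambda^3\rho+\Lambda\sqrt\rho\,\ell(t)\big). \tag{12}$$

*Step 2: the length of the trajectory.* We have $f(x)-f(x^\dagger)=\frac12\|Ae\|^2+\langle Ae,\varepsilon\rangle$. By (11) with $\psi=e$, there is a constant $C_2$ such that $G=f(x)-f(x^\dagger)+C_2E^2$ satisfies
$$\tfrac14\|e\|^2\le G\le\|e\|^2+2C_2E^2\qquad\text{on }[0,t]. \tag{13}$$
By (5), $\dot G=-\|\dot\theta\|^2$. Let $t_0=T/n$. Cauchy–Schwarz and integration by parts give
$$\ell(t)^2\le\int_0^t\frac{d\tau}{\tau+t_0}\int_0^t(\tau+t_0)(-\dot G)\,d\tau\le2\Lambda\Big(t_0G(0)+\int_0^tG\Big). \tag{14}$$
Since $\|e(0)\|^2\le\rho^2\le nE^2$, we have $t_0G(0)\le CTE^2$. Combining (12), (13) and (14),
$$\ell(t)^2\le C\big(\Lambda^4\rho+\Lambda^2\sqrt\rho\,\ell(t)\big).$$
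Hence $\ell(t)\le C_1\Lambda^2\sqrt\rho$, with $C_1$ independent of $C_0$.

Choose $C_0\ge2C_1$. For $t\le T$, the inequality $\ell(t)\le R'$ then implies $\ell(t)\le R'/2$. By continuity, $\ell(T)\le R'/2$, and all the estimates above hold on $[0,T]$.

*Step 3: the rate.* As $G$ is nonincreasing, (12) and (13) give
$$\frac t4\|e(t)\|^2\le tG(t)\le\int_0^tG\le C\Lambda^3\rho.$$

(ii) Let $G_0=f(x)-\min f$. By Step 3,
$$G_0(T)\le f(x(T))\le\tfrac12\|\varepsilon\|^2+G(T)\le C(E+\|\varepsilon\|)^2.$$
Since $f$ is a least-squares loss, $\|r\|^2\ge2\sigma_A^2G_0$. As long as $\ell\le R$, Lemma 3 therefore gives $-\dot G_0=\|\dot\theta\|^2\ge2\mu^2G_0$. This proves the exponential decay on that interval. It also gives $\|\dot\theta\|\le-\mu^{-1}\frac d{dt}\sqrt{2G_0}$, so
$$\ell(t)\le\ell(T)+\sqrt{2G_0(T)}/\mu.$$
For $C_0$ large enough, (8) makes the right-hand side smaller than $R$. Hence $\ell<R$ for all time, and $\theta(t)$ converges to a point where $G_0=0$.

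For $t\ge T$, monotonicity of the loss gives $\|Ae\|\le C(E+\|\varepsilon\|)$, and Lemma 1 gives $\|e\|_{\mathcal W}\le2QR$. By A-2,
$$(1-2\delta)\|e\|^2\le\|Ae\|^2+2\delta\|e\|_{\mathcal W}^2/s,$$
which is the last claim. ∎

## 4 Case of the Randomly Initialized DIP Network

In this section, constants depend only on the slope $a$ and the depth $L$.

### 4.1 The Random Initialization

A Gaussian filter of variance $\sigma^2$ is the projection onto $\mathcal X$ of a signal with iid $\mathcal N(0,\sigma^2)$ pixels. Let $\beta$ be any real random variable, and set
$$p=\mathbb P\big(\beta\ge C_*\sqrt\Lambda\big),$$
where $C_*$ is a constant fixed in the proof. All the draws below are independent.

**Assumptions on the network input and initialization**

> **A-6.** The input $u$ has iid $\mathcal N(0,1/d)$ entries. For $l\le L-2$, the filters of $W^{(l)}(0)$ are Gaussian of variance $1/d$, and $b^{(l)}(0)=0$.
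>
> **A-7.** The filters of $W(0)$ are Gaussian of variance $\sigma^2=C_\sigma R^2/(npk)$, for a large absolute constant $C_\sigma$. The biases $b_j(0)$ are iid copies of $\sigma\beta$, and $V(0)=0$.

### 4.2 Recovery Guarantees in the Overparametrized Regime

**Theorem 2.** *Assume A-1, A-6 and A-7. There are constants $c,C>0$ such that, if $R\le c$, $p\ge1/n$ and*
$$d\ge C\log n,\qquad k\ge Cnd/p,$$
*then A-4 and A-5 hold with $K\le C$ and $Q=CR/\sqrt p$, with probability at least $1-1/n$.*

This event does not depend on $A$, $x^\dagger$ or $\varepsilon$. The condition $R\le c$ is only a normalization: one may multiply $y$ by a known constant before training and divide the output by it. The bounds below are invariant under this operation, which we assume is done.

We write $\lesssim_{\log}$ for an inequality up to a constant and an absolute power of $\log n$.

**Corollary 1.** *Let $A$ be either operator of Example 1, and let the network be as in Theorem 2. Each of the following holds with probability $1-O(1/n)$, simultaneously for all $x^\dagger$ with $\|x^\dagger\|_{\mathcal W}\le\rho$ and all solutions of (2).*

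*(i) Take $R=2R'$ and independent noise $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I/m)$. Then*
$$\|x(T)-x^\dagger\|^2\lesssim_{\log}\frac{\rho^2}{pm}+\frac{\rho\,\sigma_\varepsilon}{\sqrt{pm}}.$$

*(ii) Take $R=2R'$ and arbitrary noise. Then*
$$\|x(T)-x^\dagger\|\lesssim_{\log}\frac{\rho}{\sqrt{pm}}+\|\varepsilon\|.$$

*(iii) Take $R=CR'\sqrt{m/(ps)}$ and $\varepsilon=0$. Then the loss converges to zero exponentially, $\theta(t)$ converges, and*
$$\sup_{t\ge T}\|x(t)-x^\dagger\|^2\lesssim_{\log}\frac{\rho^2}{p^3m}.$$

**Remark 1 (Distribution of the biases).** The rates in (i) and (iii) match those of Section 2.3, up to logarithms, whenever $1/p$ is polylogarithmic. This holds if $\beta$ has a fixed Student law, and if $\beta\sim\mathcal N(0,\log n)$. For $\beta\sim\mathcal N(0,\beta_0^2)$ with constant $\beta_0$, we have $p\ge cn^{-C/\beta_0^2}$. The loss in the rate is then an arbitrarily small power of $n$ when $\beta_0$ is large.

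**Remark 2 (Most channels are nonlinear).** Given $H$ and $b_j$, each pixel of $z_j(0)$ is Gaussian, with mean $b_j$ and standard deviation of order $\sigma$. With a fixed Student law, a typical bias is also of order $\sigma$. A pixel of a typical channel thus falls on either side of the kink with probability bounded below. The witnesses form a vanishing fraction of the channels.

**Remark 3 (Sparse signals).** Suppose that $x^\dagger$ has $s_0$ nonzero Fourier coefficients, $\varepsilon=0$, and $\rho\asymp\sqrt{s_0}\|x^\dagger\|$. A relative error $\tau$ is then reached from $s_0\,\mathrm{polylog}(n)/(p\tau^2)$ measurements. The locations, phases and relative sizes of the coefficients are arbitrary. By Proposition 2, a linearized network needs order $n$ measurements already for $s_0=2$.

### 4.3 Proofs

We use Gaussian concentration, Bernstein's inequality, covering numbers of spheres and norm bounds for Gaussian matrices in their standard forms [30].

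**Lemma 5 (The first layers).** *Assume A-1, A-6 and $d\ge C\Lambda$. With probability at least $1-1/(3n)$, the map $\theta\mapsto H$ is $C$-Lipschitz on $\mathbb B(\theta_0,1)$, and $c\le\|\hat H(\omega)\|\le C$ on $\mathbb B(\theta_0,c)$ for all $\omega$.*

*Proof.* We first show by induction that, at initialization, $S_l(\omega)=\|\hat h^{(l)}(\omega)\|^2$ lies between two positive constants for all $\omega$. For $l=0$, this follows from chi-square concentration and a union bound.

Condition on $h^{(l-1)}$. The $d$ pre-activations of layer $l$ are iid centered stationary Gaussian fields $z$, with $\mathbb E|\hat z(\omega)|^2=S_{l-1}(\omega)/d$. Fix $\omega\ne0$ and let $Z=\widehat{\phi(z)}(\omega)$. Stationarity gives $\mathbb EZ=0$. Moreover, $Z$ is a $C/\sqrt d$-Lipschitz function of a standard Gaussian vector. Hence $\sqrt dZ$ is sub-Gaussian with bounded norm.

Gaussian integration by parts gives
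$$\mathbb E\big[Z\,\overline{\hat z(\omega)}\big]=\mathbb E[\phi'(z(0))]\;S_{l-1}(\omega)/d.$$
By Cauchy–Schwarz, $d\,\mathbb E|Z|^2\ge a^2S_{l-1}(\omega)$. Since $S_l(\omega)$ is a sum of $d$ independent copies of $|Z|^2$, Bernstein's inequality and a union bound complete the induction.

Each matrix $\hat W^{(l)}(\omega)$ has iid complex Gaussian entries of variance $1/d$. With the required probability, we thus have $\|W^{(l)}\|_{\rm op}\le C$ on $\mathbb B(\theta_0,1)$. For two parameters in this ball,
$$\|h^{(l)}-\tilde h^{(l)}\|\le\|W^{(l)}-\tilde W^{(l)}\|\max_\omega\|\hat h^{(l-1)}(\omega)\|+C\|h^{(l-1)}-\tilde h^{(l-1)}\|+\|b^{(l)}-\tilde b^{(l)}\|. \tag{15}$$
By induction, each $h^{(l)}$ is $C$-Lipschitz on the ball, and $\max_\omega\|\hat h^{(l)}(\omega)\|\le C$ there. The Lipschitz bound preserves the lower bound on $\|\hat H(\omega)\|$ on a ball of small constant radius. ∎

**Lemma 6 (Gaussian filters).** *Let $(w_j)_{j\in J}$ consist of independent Gaussian filters of variance $\sigma^2$, with $|J|\ge Cnd$. With probability at least $1-1/(3n)$, for all $F\in\mathcal X^d$ and all $J'\subset J$ with $|J'|\ge|J|/2$,*
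$$\sum_{j\in J'}\|w_j*F\|^2\ge c_3\sigma^2|J|\,\|F\|^2,\qquad\frac1{|J|}\sum_{j\in J}\|w_j*F\|_\infty\le C_3\sigma\sqrt{\frac\Lambda n}\,\|F\|,$$
*where $c_3$ and $C_3$ are absolute constants.*

*Proof.* Fix $\omega$. The vectors $g_j=\hat w_j(\omega)/\sigma$ are iid standard complex Gaussians. For a unit vector $q\in\mathbb C^d$, we have $\mathbb P(|g_j^\top q|^2<1/8)\le1/8$. By Hoeffding's inequality, with probability at least $1-e^{-|J|/32}$, this occurs for at most a quarter of the indices. In that case,
$$\min_{|J'|\ge|J|/2}\Big(\sum_{j\in J'}|g_j^\top q|^2\Big)^{1/2}\ge\sqrt{|J|/32}.$$
The left-hand side is Lipschitz in $q$, with constant at most the norm of the matrix with rows $g_j^\top$. That norm is at most $C\sqrt{|J|}$, except with probability $2e^{-c|J|}$. A net of small constant mesh has $e^{Cd}$ points. A union bound over the net and over $\omega$ gives the lower bound $\sqrt{|J|/64}$ for all $q$ and $\omega$. Parseval's identity yields the first inequality.

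For the second, fix a unit $F$. Each pixel of $w_j*F$ is a centered Gaussian of variance at most $\sigma^2/n$. The average in the statement therefore has mean at most $\sigma\sqrt{2\log(2n)/n}$. It is a $\sigma/\sqrt{n|J|}$-Lipschitz function of a standard Gaussian vector, so it exceeds its mean by $\sigma/\sqrt n$ with probability at most $e^{-|J|/2}$.

Take a union bound over a $1/2$-net of the unit sphere with at most $5^{nd}$ points. The average is a seminorm in $F$, so its supremum on the sphere is at most twice its maximum on the net. ∎

*Proof of Theorem 2.* Work on the event of Lemma 5. With probability at least $1-1/(6n)$,
$$\|W(0)\|_{\rm op}\le C\sigma\sqrt k\le CR/\sqrt{np}\le C.$$
As in (15), the map $\theta\mapsto W*H$ is then $C$-Lipschitz on $\mathbb B(\theta_0,R)$. On that ball,
$$\|W*H\|\le\|W(0)\|_{\rm op}\|H(0)\|+CR\le CR/\sqrt p.$$
This proves A-4, with a constant $K$ that does not depend on $C_*$.

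Set $C_*=6KC_3$ and $J=\{j:b_j(0)\ge C_*\sigma\sqrt\Lambda\}$. By Chernoff's bound, $|J|\ge pk/2$ with probability at least $1-1/(6n)$. The set $J$ is independent of the filters, so Lemma 6 applies. Its first inequality gives (3) when $C_\sigma\ge2/c_3$. Its second gives (4). ∎

*Proof of Corollary 1.* For $R=2R'$, Theorem 2 gives $B\le C\Lambda^4\rho/\sqrt p$. Theorem 1(i) then yields
$$\|x(T)-x^\dagger\|^2\le C\Big(\frac{\Lambda^8\rho^2}{ps}+\frac{\Lambda^4\rho\lambda}{\sqrt p}+\Lambda^2\nu^2\Big).$$
Inserting the values of $s$, $\lambda$ and $\nu$ from Example 1 proves (i) and (ii).

For (iii), we have $E=QR'/\sqrt s\le CRR'/\sqrt{ps}$ and $\sqrt n/\sigma_A\le C\sqrt m$. The left-hand side of (8) is thus at most $CR'\sqrt{m/(ps)}$, whatever the value of $R$. Our choice of $R$, with a larger constant, ensures (8). Theorem 1(ii) bounds the error for all $t\ge T$ by
$$\frac{CQR}{\sqrt s}\le\frac{C\Lambda^4\rho\,m}{(ps)^{3/2}}.$$
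Since $m/s\le C\Lambda^6$, the claim follows. ∎

## 5 Conclusion and Future Work

Gradient flow on a nonlinear overparametrized convolutional generator attains the rates of compressed sensing up to logarithms, with no penalty and no injectivity assumption on the range of the network. No linearized network has this property.

The result has several limits. It concerns continuous time, full-size filters and Fourier sparsity, so it does not explain how small filters recover edges. Sparse signals are recovered approximately rather than exactly. The initialization scale and the stopping time use a bound on $\rho$, the stopping time also uses the noise level, and the powers of $\log n$ are not optimized. All layers are trained, but the first $L-2$ move little, and the frequencies are selected by the last two.

The main open question is whether the witnesses are necessary, that is, whether the same rates hold without biases. The plain ReLU also remains open outside the symmetric setting of Appendix A.

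## Appendix A: Arbitrary Operators and the ReLU Under Mirror Symmetry

Let $\mathcal X_e\subset\mathcal X$ be the space of even signals. In one dimension, these are the signals on half of the grid extended by reflection, and $\|\cdot\|_{\mathcal W}$ is proportional to the $\ell^1$ norm of their cosine transform. All Fourier coefficients are real, a simplification also used for linear networks in [12].

Take $L=2$ and $d=1$, with an even input such that $\hat u(\omega)=\pm1$. Constrain the filters to $\mathcal X_e$, and initialize as in A-7 with Gaussian filters projected onto $\mathcal X_e$. In A-1 we allow $a=0$, which includes the ReLU.

**Theorem 3.** *Let $R=3\Lambda\sqrt\rho$ and $k\ge Cn/p$. With probability at least $1-1/n$, the following holds for every nonnegative convex $C^1$ loss $f$ on $\mathcal X_e$ and every $\psi\in\mathcal X_e$ with $\|\psi\|_{\mathcal W}\le\rho$ and $f(\psi)<f(0)$. Every solution of (2) has a time $T\le n\rho/(f(0)-f(\psi))$ at which*
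$$f(x(T))-f(\psi)\le\frac\Lambda n\big(f(0)-f(\psi)\big),\qquad\|x(T)\|_{\mathcal W}\le\frac{C\Lambda^{3/2}}{\sqrt p}\,\rho.$$

Thus, for any linear operator, the network fits the data almost as well as any signal of Wiener norm $\rho$. Its own Wiener norm is larger by only a polylogarithmic factor when $1/p$ is polylogarithmic.

*Proof.* Here $H=\Pi u$ is constant, and convolution by it is an isometry of $\mathcal X_e$. Since $\|W(0)\|\le C\sigma\sqrt{nk}$ with high probability, the bounds of A-4 hold with $K=1$ and $Q=CR/\sqrt p$. The proof of Lemma 6 applies to even $F$, with real Gaussians and a smaller absolute threshold in place of $1/8$. Hence A-5 holds for even $F$.

Proposition 1, the first two claims of Lemma 1, and Lemma 3 remain valid, with gradients projected onto even signals. They use neither $a>0$, nor $R\le1$, nor the form of $f$.

Define $\Phi$ as in Lemma 4, with $\psi$ in place of $x^\dagger$. The real case of Lemma 2 gives $\dot\Phi=\langle\psi,r\rangle$. Let $G=f(x)-f(\psi)$. By convexity,
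$$G\le\langle\psi-x,r\rangle=\dot\Phi-\frac12\frac d{dt}\|V\|^2.$$
As long as $\ell\le R$, Lemma 3 gives $|\Phi|\le\Lambda\rho$, and therefore
$$\int_0^tG+\frac12\|V(t)\|^2\le\Lambda\rho. \tag{16}$$

Set $t_0=\rho/G(0)$. Let $T$ be the smaller of $nt_0$ and the first zero of $G$, so that $G\ge0$ on $[0,T]$. On this interval, the computation (14) gives $\ell^2\le2\Lambda(\rho+\Lambda\rho)<R^2$ as long as $\ell\le R$. By continuity, (16) holds up to $T$.

It follows that $\|x(T)\|_{\mathcal W}\le Q\sqrt{2\Lambda\rho}$. Moreover, either $G(T)=0$, or $T=nt_0$ and $G(T)\le\Lambda\rho/T=\Lambda G(0)/n$. ∎

## Appendix B: Proof of the Lower Bounds

*Proof of Proposition 2.* (i) The output satisfies $\dot x=\mathcal J\mathcal J^\top A^\top(y-Ax)$. It therefore stays in
$$\mathcal S=\mathbb Rx_0+\operatorname{ran}(\mathcal J\mathcal J^\top A^\top),$$
a space of dimension at most $m+1$ that does not depend on $y$.

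Let $\psi_1,\dots,\psi_{n-1}$ be the real orthonormal trigonometric basis of $\mathcal X$. Each element has Wiener norm $\sqrt2$, and
$$\sum_i\operatorname{dist}(\psi_i,\mathcal S)^2\ge(n-1)-(m+1).$$
Take $x^\dagger=\rho\psi_i/\sqrt2$ for the index with the largest distance.

(ii) Let $P=P_{\ker A}$. Since $\dot V=A^\top(y-Ax)h^\top$, the matrix $PV$ is constant. The pair $((I-P)V,\Theta)$ solves an autonomous equation, and its initial value is independent of $PV(0)$.

Conditionally on that initial value, $Px(t)=PV(0)h(\Theta(t))$ has a symmetric law. Hence $\langle Px(t),x^\dagger\rangle\le0$ with probability at least $1/2$. On this event,
$$\|x(t)-x^\dagger\|\ge\|Px(t)-Px^\dagger\|\ge\|Px^\dagger\|.\qquad∎$$
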